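# Rigidity of the Integrator in Geometric PID Control of Nonholonomic Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PID controller on a manifold has to transport its integral error along the trajectory. For nonholonomic systems, Seshan, Banavar, Maithripala and Mahindrakar use the connection that governs the constrained motion, although every linear connection on the constraint distribution respects the constraint equally well. We determine which connections can be used, for bracket generating constraints on complete Riemannian manifolds of dimension at least three. The projected gradient tends to zero along all solutions, for every smooth proper error function and all positive gains with $k_I<k_Pk_D$, if and only if the connection differs from theirs by a 3-form. For a distribution of rank two, theirs is therefore the only choice. With any other connection, and any such gains outside at most one value of $k_I/(k_Pk_D)$, some error function keeps an open set of solutions circulating forever.

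*Keywords:* Geometric methods; PID controller; nonholonomic connection.

## 1. Introduction

For a mechanical system in $\mathbb R^n$, the integral term of a PID controller is obtained by adding up past error vectors. Rigid bodies and wheeled robots move on manifolds, where errors measured at different times lie in different tangent spaces. A PID design on a manifold therefore involves three choices:

1. An error function, whose gradient serves as the error vector.
2. The gains $k_P,k_I,k_D$.
3. A connection, which carries the accumulated error along the trajectory.

The third choice has been made in several ways. Maithripala and Berg [2] use the Levi-Civita connection of the kinetic energy, and this framework is extended to constrained systems in [3]. Zhang, Sarlette and Ling [4] allow a general transport map. They prove convergence for left or right translation when the plant is a pure double integrator in that frame, and they suggest studying other transport maps. Seshan, Banavar, Maithripala and Mahindrakar [1] consider a nonholonomic distribution $D$. They keep the integral error in $D$ by adding to the integrator a term modelled on the constraint force.

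*The constraint determines only the component of this term normal to $D$. Is the remaining component determined by the requirement that the controller should converge?*

In this work, we show that it is, up to a 3-form. We assume that $D$ is bracket generating and that the configuration space is complete and of dimension at least three. Call an integrator *universal* if it drives the projected gradient to zero for every error function and all gains passing the Routh–Hurwitz test. Among linear connections on $D$, the universal integrators are exactly those that preserve length and have the free constrained motions as geodesics (Theorem 1).

Sufficiency is a short passivity computation, and our contribution is the converse. For any other integrator and any such gains, apart from at most one value of $k_I/(k_Pk_D)$, we construct an error function for which an open set of solutions never comes to rest. If $D$ is not the whole tangent bundle, this set includes solutions released from rest with zero integral error. For invariant systems on noncompact Lie groups with an invariant, length preserving integrator that is not universal, one error function defeats all these gains at once (Corollary 1).

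The closest negative result we know is that of Zhao, Zhu and Guo [5], who construct a manipulator that the classical coordinate PID law cannot globally regulate with any gains. They fix the controller and design the plant. Here the plant, the constraint and the connection are given, and the error function is designed. Our error functions can be taken Morse, but we do not claim that they are $D$-Morse in the sense of [1] when constraints are present.

## 2. A familiar case: PID control in Euclidean space

Let $G=\operatorname{grad}V$, and consider
$$\dot x=v,\qquad \dot v=-k_PG-k_Dv-k_I\zeta,\qquad \dot\zeta=G .$$
At a nondegenerate minimum of $V$, the Routh–Hurwitz test for positive gains is $k_I<k_Pk_D$. We call such gains **Hurwitz**, and put
$$\vartheta=\frac{k_I}{k_Pk_D}\in(0,1),\qquad \kappa=1-\vartheta .$$
Use $k_Dt$ as time, replace $V$ by $k_PV/k_D^2$, and put $\xi=k_I\zeta/k_D^2$. The system becomes $\dot v=-G-v-\xi$, $\dot\xi=\vartheta G$. Define
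$$q=v+\xi,\qquad W=V+\frac{|\xi|^2}{2\vartheta}+\frac{|q|^2}{2\kappa}. \tag{1}$$
Then $\dot W=-|q|^2/\kappa$. Lyapunov functions of this kind, $V$ plus a quadratic form, are used in [4].

Note that the loop dissipates $q$ rather than $v$. Where $V$ is constant, the particle can coast with $\xi=-v$ and lose nothing, because the integrator cancels the damping. This suggests that even a small error in transporting $\xi$ could dominate along a long, nearly free motion. We shall make this precise by using the error function to cut a groove along such a motion.

## 3. Preliminaries and Notation

Throughout, $M$ is a connected manifold of dimension $n\ge3$ with a complete Riemannian metric, the kinetic energy. Connected Lie groups with positive definite left invariant inertia are examples. The constraint $D\subset TM$ is a smooth distribution of constant rank $r$. We assume that its sections and their iterated brackets span $TM$, so $r\geq2$. The case $D=TM$ is allowed.

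We write $P_D$ for the orthogonal projection onto $D$. The nonholonomic connection $\nabla$ on $D$ is the Levi-Civita derivative followed by $P_D$ [6]. It preserves the inner product, and the constrained Newton equation says that $\nabla_tv$ equals the projected force.

An **error function** is a smooth proper function $V:M\to[0,\infty)$ that vanishes exactly at the set point $x_d$. Its projected gradient is $G=P_D\operatorname{grad}V$. The zeros of $G$ are the $D$-critical points of [1].

A curve is *horizontal* if it is tangent to $D$. Fix vector fields $Y_1,\dots,Y_m$ spanning $D$, so that horizontal curves solve $\dot x=\sum u_iY_i(x)$ for a control $u$. An arc is *regular* if the map from the control to the end point, with the initial point fixed, is a submersion there. Regularity survives time reversal, small changes of the initial point and $L^1$-small changes of the control.

We use two classical results.

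- **Chow–Rashevskii theorem** (see [7]). Any two points of a connected open set can be joined inside it by a piecewise smooth horizontal curve.
- **Periodic stabilization** [9]. A smooth periodic linear system that is controllable over one period can be made exponentially stable by a smooth linear state feedback of the same period.

The next fact is also known (compare [7, 8]). We include its short proof.

**Lemma 1.** *For a given initial point, regular controls are $C^\infty$-dense among smooth controls.*

**Proof:** In a given open set of controls, choose one at which the differential of the end point map has maximal rank $d$. Choose a $d$-dimensional disc of controls through it on which this map is an embedding. By maximality, the tangent spaces of the image are the full ranges of the differential. These ranges contain $D$, as variations concentrated near the final time show. All brackets of sections of $D$ are then tangent to the image, so $d=n$. ∎

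## 4. Integrators for Nonholonomic Mechanical Systems

### 4.1 Integral error: the possible definitions

Along horizontal curves, every linear connection on $D$ has the form $\nabla+\Gamma$, where $(v,\zeta)\mapsto\Gamma(v)\zeta$ is a smooth bilinear bundle map $D\times D\to D$. We call $\Gamma$ an **integrator**. The closed-loop system is
$$\dot x=v,\qquad \nabla_tv=-k_PG-k_Dv-k_I\zeta,\qquad \nabla_t\zeta+\Gamma(v)\zeta=G, \tag{2}$$
with $v,\zeta\in D_x$. The controller of [1] is the case $\Gamma=0$.

**Definition 1.** An integrator is **universal** if, for every error function and all Hurwitz gains, every solution of (2) exists for all $t\geq0$ and satisfies $|G(x(t))|\to0$.

**Definition 2.** A **trap** is a nonempty open set of states whose solutions are bounded for $t\ge0$ and satisfy $\liminf|v|>0$ and $\limsup|G|>0$.

**Definition 3.** An integrator is **isometric** if every $\Gamma(v)$ is skew-symmetric. It is **alternating** if $\langle\Gamma(u)v,w\rangle$ is a 3-form on $D$.

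The alternating integrators are those that preserve length and have the same geodesics as $\nabla$. For $D=TM$ they are Cartan's connections with skew torsion [10].

Define quadratic maps $S,N:D\to D$ and a cubic form $s$ by
$$S(v)=\Gamma(v)v,\qquad \langle N(v),w\rangle=\langle\Gamma(v)w,v\rangle,\qquad s(v)=\langle S(v),v\rangle=\langle N(v),v\rangle .$$

**Lemma 2.** *If $\Gamma$ is not alternating, then $S+\kappa N\equiv0$ for at most one $\kappa\in(0,1)$, and for none if $\Gamma$ is isometric.*

**Proof:** The condition $S\equiv0$ is antisymmetry in the first two arguments, and $N\equiv0$ is antisymmetry in the first and third. So $\Gamma$ is alternating exactly when both hold. Two distinct values of $\kappa$ would force both. In the isometric case $N=-S$, and $S+\kappa N=\vartheta S$. ∎

### 4.2 The energy balance

With the normalization of Section 2, system (2) becomes
$$\dot x=v,\qquad \nabla_tv=-G-q,\qquad \nabla_tq=-q-\kappa G+S(v)-\Gamma(v)q. \tag{3}$$

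**Lemma 3.** *Along (3), the function $W$ in (1) satisfies*
$$\dot W=-\frac{s(v)}{\vartheta}-\frac{|q|^2}{\kappa}+\frac{\langle q,\ S(v)+\kappa N(v)-\Gamma(v)q\rangle}{\vartheta\kappa}. \tag{4}$$

**Proof:** We have $\nabla_t\xi=\vartheta G-\Gamma(v)\xi$ and $\nabla_tq=-q-\kappa G-\Gamma(v)\xi$. The terms of $\dot W$ containing $G$ add up to $\langle G,v+\xi-q\rangle=0$. Hence
$$\dot W=-\frac{|q|^2}{\kappa}-\frac{\langle\kappa\xi+\vartheta q,\Gamma(v)\xi\rangle}{\vartheta\kappa}.$$
Substitute $\xi=q-v$ and $\kappa\xi+\vartheta q=q-\kappa v$, and expand. ∎

## 5. Constructing the error function

### 5.1 Closed horizontal tracks

**Definition 4.** A **track** is a smooth, embedded, null-homotopic, closed horizontal curve that contains a regular subarc and avoids $x_d$.

We write $\sigma$ for arc length, $T$ for the unit tangent and $\mathbf k=\nabla_TT$ for the curvature vector.

**Lemma 4.** *Let $c$ be a null-homotopic, piecewise smooth, closed horizontal curve, and let $c_0$ be a smooth immersed proper subarc. Any neighbourhood of $c$ contains tracks $\gamma_j$ such that:*

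1. *Subarcs of $\gamma_j$ converge to $c_0$ in $C^2$.*
2. *$\oint p(\dot\gamma_j)\,dt\to\oint p(\dot c)\,dt$ for every continuous $p:D\to\mathbb R$ that is positively homogeneous of degree one. In particular, the lengths are bounded.*
3. *$\oint_{\gamma_j}|\mathbf k|^2d\sigma\to\infty$.*

**Proof:** Insert into $c$, outside $c_0$, an arbitrarily short regular arc followed by its reverse. Suppose that the initial point is moved slightly, or that the control is changed slightly in $L^1$. By the implicit function theorem, the curve can be closed again by a $C^\infty$-small correction of the control, supported in the interior of either inserted arc. We make four arbitrarily small changes, each followed by such a correction.

First, smooth the control near its corners, leaving it unchanged on $c_0$.

Second, the velocity at any given time can be varied arbitrarily in $D$, with the position at that time fixed and the correction made elsewhere. By compactness, finitely many variations give a family transverse to the zero section of $D$. This section has codimension $r\geq2$, so by Sard's theorem almost every curve of the family is immersed.

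Third, there is now an $\varepsilon>0$ such that all $C^1$-close curves are injective on parameter intervals of length $\varepsilon$. Divide the parameter circle into intervals shorter than $\varepsilon/3$, each avoiding the support of one of the two corrections. By Lemma 1 and openness of regularity, we can make these intervals regular one at a time. If $t_1,t_2$ are at distance at least $\varepsilon$, both arcs joining them contain a regular interval. So the position at $t_2$ can be varied arbitrarily, while the position at $t_1$ stays fixed and the curve stays closed. The diagonal of $M\times M$ has codimension $n\ge3$, and the same transversality argument gives an embedded curve. It also lets us avoid $x_d$.

Fourth, add $j^{-1/2}\sin(jt)\,w(t)$ to the control. Here $w$ is smooth and supported outside $c_0$, and $\sum w_iY_i$ is normal to the curve and not identically zero. As $j\to\infty$ the curves converge in $C^1$, so they are tracks for large $j$. The $L^2$ norm of their curvature grows like $j^{1/2}$.

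All changes of the control are small in $L^1$, and small in $C^\infty$ on $c_0$. This gives the first two assertions. ∎

### 5.2 A groove around a track

A force can push the system directly only along $D$. The following lemma tilts the walls of the groove so that the other directions are corrected by the motion itself.

**Lemma 5.** *Near an oriented track $\gamma$ there are a smooth map $f=(f_1,\dots,f_{r-1})$ vanishing on $\gamma$, and a unit section $X$ of $D$ extending $T$, such that:*

1. *$Xf=0$.*
2. *The fields $X_i=P_D\operatorname{grad}f_i$ are orthonormal on $\Sigma=f^{-1}(0)$.*
3. *$\gamma$ is an exponentially attracting closed orbit of $X|_\Sigma$.*

**Proof:** Since $\gamma$ is null-homotopic, $D$ and $TM$ are orientable along it. So there are tubular coordinates
$$(\sigma,a,b)\in(\mathbb R/L\mathbb Z)\times\mathbb R^{r-1}\times\mathbb R^{n-r}$$
in which $\gamma=\{a=0,b=0\}$ and $D=\{db=0\}$ along $\gamma$. Place $\sigma=0$ outside a regular subarc. Nearby, $D$ is given by $db=\beta_0\,d\sigma+\beta_1\,da$, where $\beta_0,\beta_1$ vanish on $\gamma$. Horizontal variations of $\gamma$ therefore satisfy
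$$b_\sigma=A_1(\sigma)a+A_2(\sigma)b,$$
where the right side is the linear part of $\beta_0$.

By regularity, this system with input $a$ is controllable over one period. Choose a stabilizing periodic feedback $a=B(\sigma)b$, and put $f=a-B(\sigma)b$. The projected gradients of the $f_i$ are independent near $\gamma$. Multiplying $f$ by the inverse square root of their Gram matrix gives assertion 2 without changing $\Sigma$. Let $X$ be the unit field spanning $D\cap\ker df$ that extends $T$. Its orbits in $\Sigma$ satisfy $b_\sigma=(A_2+A_1B)b+O(|b|^2)$, which proves assertion 3. ∎

If $D=TM$, then $\Sigma=\gamma$ and the variable $b$ is absent. In a tube around $\gamma$ we shall use
$$V_\delta=1+\tfrac12|f|^2+\delta^2U+\delta^3U_1, \tag{5}$$
where $U,U_1$ are smooth and $\delta>0$ is small.

## 6. Convergence analysis

### 6.1 Slow motion in the groove

Use $(y,f)$, with $y\in\Sigma$, as coordinates in the tube. Extend $\mathbf k$ as $\nabla_XX$, and put
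$$f=\delta^2F,\qquad v=\delta RX+\delta^2\sum w_iX_i,\qquad q=\delta^2Q,\qquad Q=Q_0X+\sum Q_iX_i .$$
Let $Z=(F,w,Q)$, and let a prime denote differentiation in the slow time $\tau=\delta t$. When $S,N,s$ appear without an argument, they are evaluated at $X$. The limiting system will be
$$y'=RX,\qquad R'=-\vartheta XU-sR^2, \tag{6}$$
and its acceleration is $A=R'X+R^2\mathbf k$. The next lemma is an instance of Tikhonov's theorem [11].

**Lemma 6.** *There is a smooth function $Z_*(y,R)$ with*
$$w_*=0,\qquad \vartheta Q_*=\kappa A+R^2S \tag{7}$$
*that has the following property. Consider a compact family of solutions of (6) on a bounded interval. The solutions of (3), (5) with the same initial $(y,R)$ and bounded initial $Z$ follow them within $O(\delta)$, and*
$$|Z-Z_*(y,R)|\le C(\delta+e^{-\alpha\tau/\delta})$$
*for constants $C,\alpha>0$ independent of small $\delta$.*

**Proof:** Substitution in (3) gives the following equations, each up to $O(\delta)$ uniformly on compact sets of $(y,R,Z)$:
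$$\begin{aligned}
y'&=RX,\qquad R'=-XU-Q_0,\\
\delta Q_0'&=-Q_0-\kappa XU+R^2s,\\
\delta F_i'&=w_i,\\
\delta w_i'&=-F_i-Q_i-X_iU-R^2\langle\mathbf k,X_i\rangle,\\
\delta Q_i'&=-\kappa F_i-Q_i-\kappa X_iU+R^2\langle S,X_i\rangle .
\end{aligned}$$
The last four equations are affine in $Z$, with a constant matrix $\mathcal H$. Its characteristic polynomial is $(z+1)(z^3+z^2+z+\vartheta)^{r-1}$, which is Hurwitz because $0<\vartheta<1$.

Let $Z_*$ be the zero of their right sides. Then $w_*=0$ and $Q_{*0}=-\kappa XU+R^2s$, which gives (6). With $g=\sum F_{*i}X_i+P_D\operatorname{grad}U$, we have $A=-g-Q_*$ and $Q_*=-\kappa g+R^2S$. Eliminating $g$ gives (7).

While the solution stays in a fixed compact set,
$$\delta(Z-Z_*)'=\mathcal H(Z-Z_*)+O(\delta).$$
Variation of constants gives the bound on $Z-Z_*$. The coefficient of the exponential depends only on $\mathcal H$ and the initial bound. The integral of $|Z-Z_*|$ is $O(\delta)$, so Gronwall's inequality gives the estimate for $(y,R)$. For small $\delta$, these estimates prevent exit from a suitably chosen compact set. ∎

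Consequently, the integral of a smooth function of $(y,R,Z)$ can be computed, up to $O(\delta)$, along (6) with $Z=Z_*$. In these variables (4) reads
$$\dot W=-\frac{s(v)}\vartheta+\delta^4\Phi+O(\delta^5),\qquad \Phi=\frac{\langle Q,R^2(S+\kappa N)-\vartheta Q\rangle}{\vartheta\kappa}. \tag{8}$$
By (7), the value of $\Phi$ at $Z_*$ is
$$\Phi_*=-\vartheta^{-2}\langle\kappa A+R^2S,\ A-R^2N\rangle. \tag{9}$$

### 6.2 From one lap to all time

A *lap* is a passage from the section $\sigma=0$ back to that section. We balance energy over a lap, as in the classical Poincaré–Pontryagin method.

Let $U,U_1$ depend on $\sigma$ alone, with one of them zero and the other nonconstant. Let $E_\delta(y,R,Z)$ be smooth in all variables including $\delta$, with $E_0$ independent of $Z$ and $\partial_RE_0>0$ for $R>0$. Let $[E_-,E_+]$ be an interval of values of $E_0$ at $\gamma(0)$ and positive $R$. Assume that the corresponding solutions of (6) keep $R>0$ for one lap forward and one lap backward.

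**Definition 5.** These data are **confining** if one of the following holds.

- **(C1)** One lap of (6) along $\gamma$ maps $[E_-,E_+]$ into its interior.
- **(C2)** One lap of (3) changes $E_\delta$ by $\delta\mathcal M(b,E)+o(\delta)$, uniformly for small $b$, initial value $E\in[E_-,E_+]$ and bounded $Z$. Here $\mathcal M$ is continuous and $\mathcal M(0,E_-)>0>\mathcal M(0,E_+)$.

**Lemma 7.** *For confining data and small $\delta$, the system (3), (5) has a trap that contains a periodic solution. If $D\neq TM$, then $U$ can be changed away from $\gamma$ so that the trap also contains a state with $v=\xi=0$. These properties persist under $C^1$-small changes of the closed-loop vector field and of $G$.*

**Proof:** Let $\Pi$ be the return map of $X|_\Sigma$ in the variable $b$. Choose a norm in which $d\Pi(0)$ is a strict contraction. For small $\delta$, the functions $(b,E_\delta,Z-Z_*)$ are coordinates on the relevant part of the section. Consider the box
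$$\mathcal B=\{|b|\le\varepsilon,\quad E_-\le E_\delta\le E_+,\quad |Z-Z_*|\le1\}.$$
Fix $\varepsilon$ so small that $\Pi$ maps the $\varepsilon$-ball into its interior, and the strict inequalities in (C1) or (C2) hold for all $|b|\le\varepsilon$.

By Lemma 6, after one lap $b$ becomes $\Pi(b)+O(\delta)$, and $Z-Z_*=O(\delta)$. Under (C1), the new value of $E_\delta$ lies in $(E_-,E_+)$. The same holds under (C2), since the increment is small everywhere and points inward near both ends. So for small $\delta$ the return map sends $\mathcal B$ into its interior. Brouwer's theorem gives a periodic solution.

The states whose solutions reach the interior of $\mathcal B$ form an open set. These solutions make laps forever, with speed bounded below. Moreover,
$$\langle G,X\rangle=\delta^2XU+\delta^3XU_1,$$
and every lap crosses a fixed level of $\sigma$ on which this is bounded away from zero. So the open set is a trap.

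Now let $D\ne TM$. Let $\mathcal T\subset\Sigma$ be the compact set swept out in one lap by the orbits of $X$ from the $\varepsilon$-ball. Choose $b_1$ in the interior of the ball but outside its image under $\Pi$, and choose $E_1\in(E_-,E_+)$. Follow (6) backward for one lap from $(b_1,E_1)$. If $\varepsilon$ was chosen small enough, we arrive with $R>0$ at a point $y_0\notin\mathcal T$.

Along an orbit of $X$, equation (6) is equivalent, while $R>0$, to
$$X(R^2)=-2\vartheta XU-2sR^2. \tag{10}$$
On a short piece of orbit preceding $y_0$, alter $R^2$ so that it is unchanged near $y_0$ and rises from a simple zero at a point $y_1$. Define the new $U$ on this piece by (10), integrating backward from $y_0$. Extend the change smoothly, with support disjoint from $\mathcal T$ and from the lap following $y_0$.

For small $\delta$, this does not affect the laps from $\mathcal B$. The solution of (6) from $y=y_1$, $R=0$ reaches $(b_1,E_1)$ in finite time. The state $x=y_1$, $v=\xi=0$ has $R=0$ and $Z=0$. By Lemma 6, its solution reaches the interior of $\mathcal B$ when $\delta$ is small.

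For fixed $\delta$, all the conditions used are strict inequalities on compact families of orbit segments of finite duration. They therefore persist under perturbation. ∎

### 6.3 Choosing the track

**Lemma 8.** *If $s\equiv0$ and $S+\kappa N\not\equiv0$, then confining data exist.*

**Proof:** Along a unit speed horizontal curve, put
$$h=\langle\kappa\mathbf k+S(T),\ \mathbf k-N(T)\rangle,\qquad I(\psi)=\int\Big(\frac{4\kappa}{9}\psi_\sigma^2+h\psi^2\Big)d\sigma .$$
Start at a unit vector at which $S+\kappa N\ne0$, and solve
$$\nabla_TT=\tfrac12\big(N(T)-\kappa^{-1}S(T)\big).$$
Since $s\equiv0$, the right side is orthogonal to $T$. So the solution has unit speed, and by completeness it exists for all $\sigma\in\mathbb R$. Along it,
$$h=-\frac{|S(T)+\kappa N(T)|^2}{4\kappa}\le0,\qquad h(0)<0 .$$

We now use the familiar argument that every one-dimensional potential well has a bound state (see [12]). Take $\psi_0(\sigma)=\chi(\sigma/l)$, where $\chi\ge0$ is smooth, supported in $(-1,1)$ and equal to $1$ near $0$. The first term of $I(\psi_0)$ is $O(1/l)$, and the second stays below a negative constant. Fix $l$ so that $I(\psi_0)<0$.

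Apply Lemma 4 to the arc $|\sigma|\le l$ followed by its reverse. By assertion 1, for large $j$ the track carries a smooth nonconstant function $\psi_0\ge0$ with $I(\psi_0)<0$. Since $h\ge\frac\kappa2|\mathbf k|^2-C$, assertions 2 and 3 also give $\oint h\,d\sigma>0$. Fix such a track. Adding a small constant to $\psi_0$ gives a positive function $\psi$ with $I(\psi)<0$. Set
$$U=-\frac{\psi^{4/3}}{2\vartheta},\qquad U_1=0,\qquad E_\delta=\frac{W-1}{\delta^2}=U+\frac{R^2}{2\vartheta}+O(\delta).$$

The function $E_0$ is conserved by (6). On $\gamma$, its level $E\geq0$ is given by $R^2=\psi^{4/3}+2\vartheta E>0$. By (8) and Lemma 6, one lap changes $E_\delta$ by $\delta\mathcal M+O(\delta^2)$, where $\mathcal M=\int\Phi_*\,d\tau$.

On $\gamma$ we have $A=RR_\sigma T+R^2\mathbf k$ and $d\tau=d\sigma/R$. The vectors $S,N,\mathbf k$ are orthogonal to $T$, so (9) gives
$$\mathcal M(0,E)=-\vartheta^{-2}\oint\big(\kappa RR_\sigma^2+hR^3\big)d\sigma=-\vartheta^{-2}I(R^{3/2}).$$
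At $E=0$ this equals $-\vartheta^{-2}I(\psi)>0$. For large $E$ it is negative, because $\oint hR^3d\sigma\sim(2\vartheta E)^{3/2}\oint h\,d\sigma$. Thus (C2) holds with $E_-=0$ and $E_+$ large. ∎

Isometric integrators have $s\equiv0$, so Lemma 8 suffices for them. The remaining integrators can be trapped inside a coordinate ball.

**Lemma 9.** *If $s\not\equiv0$, then confining data exist.*

**Proof:** Choose a coordinate ball $\Omega$ on which $s\not\equiv0$. Put $\ell(v)=s(v)/|v|^2$ and $\ell(0)=0$. This function is continuous, odd and homogeneous of degree one.

*Case 1: some closed piecewise smooth horizontal curve in $\Omega$ has $\oint\ell\neq0$.*

Orient the curve so that the integral is positive. Add an excursion, traversed out and back, on which $\ell$ takes both signs. Apply Lemma 4 to the positive and negative parts of $\ell$. This gives a track on which $s$ changes sign and $\oint s\,d\sigma>0$.

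Choose a smooth positive periodic function $R_*$ with $\oint sR_*^2\,d\sigma=0$. Then
$$\vartheta U_\sigma=-R_*(R_*)_\sigma-sR_*^2$$
defines a periodic function $U$. It is nonconstant, since otherwise $s=-(\log R_*)_\sigma$ would have zero integral. Put $U_1=0$ and $E_\delta=R^2$. By (10),
$$(R^2-R_*^2)_\sigma=-2s\,(R^2-R_*^2).$$
One lap multiplies $R^2-R_*^2$ by $\exp(-2\oint s\,d\sigma)<1$. So (C1) holds on a small interval centred at $R_*(0)^2$.

*Case 2: all these integrals vanish.*

By the Chow–Rashevskii theorem, integration of $\ell$ from a base point defines a function $\phi$ on $\Omega$. By Lemma 1 and time reversal, every point is the end of a short immersed regular arc. Nearby points are then the ends of a smooth family of immersed arcs with the same initial point. Since $\ell$ is smooth off the zero section, $\phi$ is smooth. Thus
$$s(v)=|v|^2\,d\phi(v)\qquad(v\in D|_\Omega).$$

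Apply Lemma 4 to an arc on which $\phi$ is nonconstant, followed by its reverse. On one of the resulting tracks, set
$$U=0,\qquad U_1=(e^{2\phi})_\sigma,\qquad E_\delta=\frac{e^{2\phi}(W-V_\delta)}{\delta^2}=\frac{e^{2\phi}R^2}{2\vartheta}+O(\delta).$$
The function $U_1$ is nonconstant, being a nonzero derivative of a periodic function. We have
$$W-V_\delta=\frac{|v|^2}{2\vartheta}-\frac{\delta^3RQ_0}{\vartheta}+O(\delta^4),\qquad \dot V_\delta=\delta^4(F\cdot w+R\,XU_1)+O(\delta^5).$$
On differentiating $E_\delta$, the term $-s(v)/\vartheta$ in (8) cancels exactly against $|v|^2\dot\phi/\vartheta$. This leaves
$$E_\delta'=\delta e^{2\phi}\Big(\Phi-\frac2\vartheta R^2Q_0\,X\phi-F\cdot w-R\,XU_1\Big)+O(\delta^2).$$

On $\gamma$, the solutions of (6) are $R=\sqrt{2\vartheta E}\,e^{-\phi}$, with $A=R^2(\mathbf k-\phi_\sigma T)$ and $Q_{*0}=R^2\phi_\sigma$. By Lemma 6 and (9), the increment over a lap has the form required in (C2), with
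$$\mathcal M(0,E)=\oint U_1^2\,d\sigma-\frac{(2\vartheta E)^{3/2}}{\vartheta^2}\oint e^{-\phi}\big(\kappa|\mathbf k|^2+O(1+|\mathbf k|)\big)d\sigma .$$
The first term comes from integrating $-e^{2\phi}dU_1$ by parts, and it is positive. The last integral does not depend on $E$. Its implied constant is uniform over the tracks, which we keep in a compact subset of $\Omega$. By assertions 2 and 3 of Lemma 4, we can choose the track so that this integral is positive. Then (C2) holds with $E_->0$ small and $E_+$ large. ∎

### 6.4 The main result

**Theorem 1.** *Let $M$ be a connected complete Riemannian manifold of dimension at least three. Let $D$ be a bracket generating distribution of constant rank, and let $\Gamma$ be an integrator.*

*(a) If $\Gamma$ is alternating, it is universal.*

*(b) Suppose that $\Gamma$ is not alternating. Take any Hurwitz gains with $S+\kappa N\not\equiv0$. This excludes at most one value of $k_I/(k_Pk_D)$, and none if $\Gamma$ is isometric. Then there is an error function for which (2) has a trap. The trap contains a periodic solution and, if $D\neq TM$, a state with $v=\zeta=0$. These properties persist under small changes of the gains and $C^2$-small changes of the error function.*

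*In particular, $\Gamma$ is universal if and only if it is alternating. If $D$ has rank two, then $\Gamma=0$ is the only universal integrator.*

**Proof:** (a) Equation (4) reduces to $\dot W=-|q|^2/\kappa$. Since $W$ is proper, all solutions are bounded. By LaSalle's principle, $q$ vanishes identically on their limit sets. The last equation of (3) then gives $G=0$ on these sets.

(b) The statement about the excluded ratio is Lemma 2. Lemma 8 or Lemma 9 provides confining data. Let $V_0$ be any error function. Let $\chi:M\to[0,1]$ be a cutoff that equals $1$ near the track and is supported in a tube avoiding $x_d$. For small $\delta$,
$$V=\chi V_\delta+(1-\chi)V_0$$
is an error function. Apply Lemma 7 inside the region where $\chi=1$, and undo the normalization.

Finally, there is no nonzero 3-form on a plane. ∎

**Remark 1.** The trapped speeds are of order $\delta$, so failure occurs at arbitrarily low speed. By persistence, $V$ can be chosen Morse. For $D=TM$ it is then $D$-polar Morse in the sense of [1].

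Now let $M$ be a Lie group with left invariant metric and distribution. In a left invariant orthonormal frame of $D$, we have $\nabla_t\zeta=\dot\zeta+\Lambda(v)\zeta$ with $\Lambda(v)$ skew-symmetric. Integrating each body frame component separately, $\dot\zeta=G$, corresponds to $\Gamma=-\Lambda$. By Theorem 1, this integrator is universal exactly when $\Lambda(v)v\equiv0$, that is, when every free motion has constant body velocity.

In [1] the gains are chosen after the error function. On a noncompact group, such retuning cannot always repair the wrong integrator.

**Corollary 1.** *In Theorem 1, let $M$ be a noncompact Lie group, and let the metric, $D$ and $\Gamma$ be left invariant. If $\Gamma$ is isometric but not alternating, there is a single error function for which (2) has a trap for all Hurwitz gains. If $D\neq TM$, each of these traps can be chosen to contain a state with $v=\zeta=0$.*

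**Proof:** For each Hurwitz triple, shrink the trap of Theorem 1 to a small neighbourhood of one of its states. Choose a state with $v=\zeta=0$ if $D\ne TM$. This trap persists for an open set of gains, and it depends only on $dV$ in a relatively compact open subset of $M$.

Countably many such sets of gains cover the Hurwitz region. Left translate the corresponding subsets of $M$ so that they have disjoint, locally finite, compact neighbourhoods avoiding $x_d$. Add a constant to the $j$-th translated function so that it exceeds $j$ on its neighbourhood. Patch these functions into a fixed error function using cutoffs. The result is proper, vanishes only at $x_d$, and has all the traps. ∎

## 7. Example: The mobile robot with an offset centre of mass

Consider the two wheeled robot of [1], with its centre of mass moved a signed distance $\rho$ ahead of the axle. This is the Chaplygin sleigh. Take unit mass and unit moment of inertia about the midpoint of the axle, so that $|\rho|<1$. The metric and the rolling constraint are left invariant on $SE(2)$, and $D$ is bracket generating of rank two.

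With forward speed $u$, turning rate $\omega$, thrust $\gamma_1$ and torque $\gamma_2$, the equations of motion are
$$\dot u=\rho\omega^2+\gamma_1,\qquad \dot\omega=-\rho u\omega+\gamma_2 .$$
Hence $\Lambda(v)=\rho\omega J$, where $J(\zeta_1,\zeta_2)=(-\zeta_2,\zeta_1)$. Consider the integrators
$$\dot\zeta_1=G_1+\hat\rho\,\omega\zeta_2,\qquad \dot\zeta_2=G_2-\hat\rho\,\omega\zeta_1. \tag{11}$$
They have $\Gamma(v)=(\hat\rho-\rho)\omega J$, which is isometric and left invariant.

The choice $\hat\rho=\rho$ is the integrator of [1], and it is the only universal integrator for this robot. For every $\hat\rho\neq\rho$, however close, Corollary 1 gives one error function with a trap for all Hurwitz gains. When $\rho\ne0$, this applies to the pair of ordinary scalar integrators, $\hat\rho=0$. The distinction does not appear in the example of [1], where $\rho=0$.

The universal choice has a cost under constant disturbances.

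**Proposition 1.** *Fix an error function, positive gains and $\hat\rho\neq0$. Add a constant disturbance $d$ to the thrust. If $\hat\rho d$ is sufficiently large and positive, the equilibrium at the set point is unstable.*

**Proof:** The equilibrium has $v=0$ and $\zeta=(d/k_I,0)$. Let $H$ be the Hessian of $V$ at $x_d$, restricted to $D$. In the linearization the lateral displacement is constant. By (11), the other eigenvalues are the roots of
$$\det\Big(z^3\,\mathrm{Id}+k_Dz^2\,\mathrm{Id}+z\big(k_PH-\hat\rho d\,\mathrm{diag}(0,1)\big)+k_IH\Big).$$
At $z=\sqrt{\hat\rho d/2}$, this determinant divided by $z^6$ tends to $-1$ as $\hat\rho d\to\infty$. For fixed $d$ it is positive for large $z$. So there is a positive real root. ∎

With $\hat\rho=0$, a constant body frame disturbance is simply absorbed by a shift of $\zeta$. For $\rho\ne0$, however, no integrator of the form (2) is both universal and stable under every constant thrust.

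## 8. Conclusion and Future Work

The integrator of [1] was designed to respect the constraint. For bracket generating constraints on complete manifolds of dimension at least three, we have shown that convergence for all error functions and all Hurwitz gains singles it out among linear connections. It is unique up to a 3-form in general, and unique in rank two.

The following questions remain open.

1. For $D\ne TM$, can the error function of Theorem 1(b) be made $D$-Morse on all of $M$?
2. For a non-isometric integrator with an excluded gain ratio, do traps also exist at that ratio?
3. Which integrators are universal when the integral state may leave $D$, or may be transported nonlinearly?
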